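# When Online Coordinate Descent Can Track a Constrained Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online minimization of smooth convex costs when one block of the gradient is observed per step. Online coordinate descent is known to have dynamic regret linear in the path length $C$ of the minimizers if the costs are strongly convex and their gradients vanish at the minimizers. We determine when this rate survives active constraints.

On a polytope with arbitrary overlapping blocks, it survives if and only if every edge direction is supported in one block. Otherwise the minimax regret over $T$ steps is $T^{1/3}C^{2/3}$, up to logarithms. Without strong convexity, the same criterion separates regret nearly linear in $C$ from regret $\sqrt{TC}$. On any compact convex set with disjoint blocks, the linear rate holds for all condition numbers if and only if the set is a Cartesian product. Finally, if any number of agents share $r$ smooth coupling constraints, reading the gradients of $r+1$ agents per step gives regret nearly linear in $C$, while $r$ agents may not suffice.

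## 1 Introduction

In network resource allocation [1] and demand response [2], many local decisions are tied together by budget, capacity or balance constraints. The costs change over time, and the constraints are usually active at the optimum. Collecting a full gradient can be expensive in such systems, so one would like to know how much of it is needed to follow the optimum.

Performance is commonly measured by dynamic regret [3], expressed through the path length $C_T$ of the minimizers. For smooth strongly convex costs, projected gradient descent has regret $O(1+C_T)$ on every compact convex set [4]. The same order holds for smooth convex costs whose gradients vanish at the minimizers [5]. For a fixed minimizer, recent cutting-plane methods have regret independent of the horizon [6]. All of these methods use full gradients. With noisy gradients or two function values, bounds of order $\sqrt{T(1+C_T)}$ are given in [5,7].

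Block updates were analyzed for static regret in [8] and for dynamic regret by Lin, Shames and Nešić [9]. The latter work obtains $O(\sqrt{TC_T})$ for convex costs. Its $O(C_T)$ bound for strongly convex costs assumes $\nabla f_t(x_t^*)=0$, so that the constraints exert no force at the optimum. It also lists overlapping blocks as a direction for further work.

To see why active constraints matter, consider $f_t(x)=\frac12|x-x^*|^2-\lambda_t(x_{(1)}+x_{(2)})$ subject to $x_{(1)}+x_{(2)}=1$. The multiplier $\lambda_t$ can vary without moving the minimizer. It acts as noise in each partial derivative, but cancels in their difference. This paper characterizes when such cancellation is possible.

The contributions are as follows. First, we classify all polytopes and all block families by minimax regret (Theorem 3). Second, for the disjoint blocks of [9], we show that among all compact convex sets only products retain the full-gradient rate at every condition number (Theorem 4). Third, we give a geometric condition that yields regret nearly linear in $C_T$ without strong convexity or vanishing gradients (Theorem 2). It covers smooth coupling constraints and the set of density matrices (Proposition 1). To our knowledge, these are the first bounds linear or nearly linear in $C_T$ for block feedback with active coupling constraints.

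**Table 1.** Minimax regret for path length at most $C$, where $1\le C\le T$. Tildes hide powers of $\log T$. The starred entry requires a sufficiently large condition number.

| Feasible set and blocks | Strongly convex | Convex |
|---|---|---|
| Polytope, every edge direction in a block | $\Theta(C)$ | $\tilde\Theta(C)$ |
| Polytope, some edge direction in no block | $\tilde\Theta(T^{1/3}C^{2/3})$ | $\Theta(\sqrt{TC})$ |
| Disjoint blocks, product set | $\Theta(C)$ | $\tilde\Theta(C)$ |
| Disjoint blocks, any other convex set | $\tilde\Theta(T^{1/3}C^{2/3})^*$ | $\Omega(T^{1/3}C^{2/3})$ |
| $r$ smooth couplings, $r+1$ agents per step | $\tilde\Theta(C)$ | $\tilde\Theta(C)$ |

Sparse feasible directions are classical in offline coordinate descent with linear constraints [10,11,12]. They are needed there because few coordinates may move. Here all coordinates may move, and the obstruction concerns information. The edge criterion resembles local observability in partial monitoring [13]. In our model, however, every gradient entry can be estimated at no extra cost, and the issue is whether the variance vanishes with the regret.

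Section 2 formulates the problem and Section 3 gives the algorithms. Section 4 proves their regret bounds, and Section 5 proves the classifications. Examples and a summary follow in Sections 6 and 7.

*Notation:* The Euclidean norm is $|\cdot|$, projection onto $S$ is $\Pi_S$, and $(\cdot)_+$ is the entrywise positive part. For $B\subseteq\{1,\dots,n\}$, $\mathbb R^B$ is the space of vectors supported in $B$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on the feasible set, the blocks and the parameters $\mu,L,G$ below.

## 2 Problem formulation

Let $X\subset\mathbb R^n$ be compact and convex, with diameter $D>0$. Let $\mathcal B$ be a family of $m$ subsets covering $\{1,\dots,n\}$. These subsets are called blocks and may overlap.

The costs $f_1,\dots,f_T$, with $T\ge2$, are fixed in advance and unknown. At time $t$, a possibly randomized algorithm selects $x_t\in X$ and $B_t\in\mathcal B$. It then observes the entries of $\nabla f_t(x_t)$ indexed by $B_t$, without noise. As with the projection step in [9], the next decision may differ in any coordinate.

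**Assumption 1.** Each $f_t:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0\le\mu\le L$ and $L>0$. Moreover, $|\nabla f_t|\le G$ on $X$, where $G\ge2LD$.

The case $\mu=0$ means convexity. For upper bounds, $G\ge2LD$ can be arranged by enlarging $G$.

For minimizers $x_t^*$ of $f_t$ over $X$, define
$$R_T=\sum_{t=1}^T\mathbb E[f_t(x_t)-f_t(x_t^*)],\qquad C_T=\sum_{t=2}^T|x_t^*-x_{t-1}^*|.$$
The minimax regret $\mathcal R_\mu(T,C)$ is the infimum, over algorithms, of the supremum of $R_T$ over costs that satisfy Assumption 1 and admit minimizers with $C_T\le C$.

For $g\in\mathbb R^n$, define
$$\Delta_g(x)=\langle g,x\rangle-\min_{y\in X}\langle g,y\rangle .$$
This function is affine in $x$ and takes values in $[0,D|g|]$ on $X$.

**Definition 1.** A polytope $X$ satisfies the *edge condition* if the direction of each edge belongs to $\mathbb R^B$ for some $B\in\mathcal B$.

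**Definition 2.** The set $X$ satisfies the *chord condition* with constant $\kappa\ge1$ if, for all $x,y\in X$, there are vectors $z_B\in\mathbb R^B$ such that $\sum_Bz_B=x-y$ and
$$\sum_{B\in\mathcal B}\langle g,z_B\rangle^2\le\kappa\,|g|\,|x-y|\,\big(\Delta_g(x)+\Delta_g(y)\big)\quad\text{for all }g\in\mathbb R^n.\tag{1}$$

**Remark 1.** Condition (1) says that if both ends of a chord nearly minimize a linear function, then that function is small on every piece of the chord. With full gradients it holds with $\kappa=1$.

## 3 Online coordinate descent algorithms

### 3.1 An algorithm for polytopes

The first algorithm uses coordinates along the edges at a vertex. In these coordinates, the nearby constraints are separable.

**Lemma 1.** Let $X$ be a polytope. There are a finite set $I$, a polytope $Q\subset\mathbb R_{\ge0}^I$, an affine surjection $\pi:Q\to X$, and a matrix $E_v$ for each vertex $v$ of $X$, with the following properties.

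1. Each column $d_{v,i}$ of $E_v$ is a nonnegative multiple of $w-v$ for some neighbor $w$ of $v$.
2. For every $v$ and every $p\in Q$, $\pi(p)=v+E_vp$.
3. There is $H$ such that, for all $p\in Q$ and $y\in X$, some $p'\in Q$ satisfies $\pi(p')=y$ and $|p-p'|\le H|\pi(p)-y|$.

*Proof.* Let $I$ be the set of ordered pairs of adjacent vertices. Put $d_{v,(v,w)}=w-v$, and let the other columns of $E_v$ be zero. Let $Q$ consist of those $p\ge0$ for which $v+E_vp$ is independent of $v$, and call this value $\pi(p)$.

The edges at a vertex generate its tangent cone, and $X$ is the intersection of these cones placed at their vertices. Hence $\pi(Q)=X$. The cones are pointed, so $Q$ is bounded. Item 3 is Hoffman's error bound [14] for the linear system $p'\in Q$, $\pi(p')=y$. ∎

By Carathéodory's theorem, each $x\in X$ is a convex combination of vertices in which some vertex $v(x)$ has weight at least $1/(n+1)$. Thus every nonnegative affine function $s$ on $X$ satisfies
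$$s(v(x))\le(n+1)s(x).\tag{2}$$
Under the edge condition, assign to each pair $(v,i)$ a block $B(v,i)$ containing the support of $d_{v,i}$.

**Algorithm 1 (Random coordinate descent in edge coordinates).** Choose $p_1\in Q$ and a stepsize $\alpha>0$. At time $t$:

1. **Decision:** Play $x_t=\pi(p_t)$ and set $v=v(x_t)$.
2. **Block selection:** Draw $B_t$ uniformly from $\mathcal B$.
3. **Update:** For each $i$ with $B(v,i)=B_t$, replace $p_{t,i}$ by $(p_{t,i}-\alpha\langle\nabla f_t(x_t),d_{v,i}\rangle)_+$.
4. **Projection:** Project the resulting vector onto $Q$ to obtain $p_{t+1}$.

### 3.2 An algorithm for general convex sets

The second algorithm assumes the chord condition and tracks the minimizer at several resolutions. It combines chaining [15], priors on switching sequences [16] and nested exponential weights [17] with estimates built from (1).

Put $J=\lceil\log_2T\rceil$. For $0\le j\le J$, define
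$$\rho_j=2^{-j}D,\qquad b_j=240\kappa GJ\rho_j,\qquad\tau_j=m^2b_j .$$
Choose $\rho_j$-nets $N_j\subset X$ with $|N_j|\le(1+2D/\rho_j)^n\le(6T)^n$.

We form a tree whose root is the empty tuple. A node at depth $j$ is a tuple $\omega=(a^1,\dots,a^j)$ of sequences $a^i\in N_i^T$ satisfying
$$|a^i_t-a^{i-1}_t|\le6\rho_i\qquad(2\le i\le j,\ 1\le t\le T).$$
Children are obtained by appending a sequence. All leaves have depth $J$.

Give the node the weight $w(\omega)=(2T|N_j|)^{-1-S}$, where $S$ is the number of times $a^j$ changes value. At most $T^S|N_j|^{S+1}$ sequences have $S$ changes. The weights of the children of any node therefore sum to at most one.

**Algorithm 2 (Nested weights with block feedback).** Give every leaf the score $\Psi=0$. At time $t$:

1. **Aggregation:** For each leaf, set $y(\omega)=a^J_t$. Working upward, for a node $\omega$ at depth $j<J$ with children $\omega'$, set
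$$\Psi(\omega)=\tau_j\log\sum_{\omega'}w(\omega')e^{\Psi(\omega')/\tau_j},$$
$$q(\omega'|\omega)=w(\omega')e^{(\Psi(\omega')-\Psi(\omega))/\tau_j},\qquad y(\omega)=\sum_{\omega'}q(\omega'|\omega)y(\omega').$$
2. **Decision and block selection:** Play $x_t=y(\mathrm{root})$ and draw $B_t$ uniformly.
3. **Estimation:** For each node $\omega'$ at depth $j\ge1$ with parent $\omega$, decompose $y(\omega)-y(\omega')=\sum_Bz_B(\omega')$ as in (1), independently of $B_t$. Set
$$Y(\omega')=m\,\mathrm{clip}_j\big(\langle\nabla f_t(x_t),z_{B_t}(\omega')\rangle\big),$$
where $\mathrm{clip}_j$ is projection onto $[-b_j,mb_j]$.
4. **Update:** Add to each leaf score the sum of the values $Y$ along its path from the root.

Neither algorithm needs to know $C_T$.

## 4 Regret bounds for the algorithms

### 4.1 Dynamic regret for strongly convex functions

For a facet $F$ of a polytope $X$, let $s_F(x)$ be the distance from $x\in X$ to the affine hull of $F$. This function is affine and $1$-Lipschitz on $X$. With $v$ ranging over vertices, put
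$$c_0=\frac{\min_{F,\,v\notin F}s_F(v)}{n+1},\qquad E=\max_v\|E_v\|,\qquad A=E\max\{L,G/c_0\}.$$

**Theorem 1.** Suppose Assumption 1 holds with $\mu>0$, and $X$ is a polytope satisfying the edge condition. With $\alpha=\mu/A^2$, Algorithm 1 satisfies
$$R_T\le G\sum_{t=1}^T\mathbb E|x_t-x_t^*|\le\frac{2mGEA^2H^3}{\mu^2}(D+C_T).$$

*Proof.* Fix $t$ and condition on the past. Write $x=x_t$, $p=p_t$, $u=x_t^*$, $g=\nabla f_t(x)$ and $g^*=\nabla f_t(u)$. Let $p^*$ be the point of $\pi^{-1}(u)$ nearest to $p$.

We first construct a decomposition $E_v^\top g=\lambda+e$ such that
$$p^*=(p^*-\alpha\lambda)_+,\qquad|e|\le A|x-u|,\qquad\langle e,p-p^*\rangle\ge\mu|x-u|^2.\tag{3}$$
Note that $E_v(p-p^*)=x-u$.

If $|x-u|\ge c_0$, take $\lambda=0$. Then $|e|\le EG\le A|x-u|$. Strong convexity and optimality of $u$ give $\langle g,x-u\rangle\ge\mu|x-u|^2$, so (3) holds.

If $|x-u|<c_0$, inequality (2) shows that every facet containing $u$ also contains $v$. Hence $v$ lies in the smallest face containing $u$, and both points minimize $\langle g^*,\cdot\rangle$ over $X$. Take $\lambda=E_v^\top g^*$. Then $\lambda\ge0$ and $\langle\lambda,p^*\rangle=\langle g^*,u-v\rangle=0$, which gives the first part of (3). The other two parts follow from $e=E_v^\top(g-g^*)$.

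By (3) and nonexpansiveness,
$$|(p-\alpha E_v^\top g)_+-p^*|^2\le|p-p^*-\alpha e|^2\le|p-p^*|^2-\frac{\mu^2}{A^2}|x-u|^2 .$$
Each coordinate is updated with probability $1/m$, and $|p-p^*|\le H|x-u|$. Projection onto $Q$ does not increase the distance to $p^*$. Therefore
$$\mathbb E\big[|p_{t+1}-p^*|^2\mid p_t\big]\le(1-\theta)|p-p^*|^2,\qquad\theta=\frac{\mu^2}{mA^2H^2}.$$

Let $\delta_t=\mathbb E\,\mathrm{dist}(p_t,\pi^{-1}(x_t^*))$. Jensen's inequality and Lemma 1 give
$$\delta_{t+1}\le(1-\theta/2)\delta_t+H|x_{t+1}^*-x_t^*|,\qquad\delta_1\le HD.\tag{4}$$
Thus $\sum_t\delta_t\le2H(D+C_T)/\theta$. The result follows from $\mathbb E|x_t-x_t^*|\le E\delta_t$. ∎

**Remark 2.** Deriving linear convergence from a polyhedral error bound goes back to [18]. For a simple polytope, Lemma 1 also holds with the smaller representation $p=(s_F(x))_F$. The projection in Algorithm 1 is then a quadratic program with one variable per facet.

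### 4.2 Dynamic regret for convex functions

**Theorem 2.** Suppose Assumption 1 holds, with $\mu=0$ allowed, and $X$ satisfies the chord condition. Then Algorithm 2 satisfies
$$R_T\le4GD+960\,m^2\kappa(n+1)\,GJ\,(D+JC_T)\log(6T).$$

*Proof.* Let $r_t=f_t(x_t)-f_t(x_t^*)$. We show that the root score grows by at most $r_t/2$ in expectation, while the score of one leaf grows by almost $r_t$.

Fix $t$ and condition on the past. Write $\mathbb E_B$ for expectation over $B_t$. Write $\mathbb E_q$ for averaging over a path $(\omega_0,\dots,\omega_J)$ drawn from the root with transition probabilities $q$. Then $\mathbb E_q\,y(\omega_j)=x_t$ for every $j$.

*Step 1: variance.* For $j\ge2$, the time-$t$ points of all leaves below $\omega_{j-1}$ lie within $6\rho_{j-1}$ of $a_t^{j-1}$. Hence
$$|y(\omega_{j-1})-y(\omega_j)|\le24\rho_j.\tag{5}$$
This also holds for $j=1$, because $D=2\rho_1$.

Put $g=\nabla f_t(x_t)$, $g^*=\nabla f_t(x_t^*)$ and $\xi=g-g^*$. The point $x_t^*$ minimizes $\langle g^*,\cdot\rangle$ over $X$. The standard inequality for smooth convex functions therefore reads
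$$r_t\ge\Delta_{g^*}(x_t)+\frac{|\xi|^2}{2L}.\tag{6}$$

Let $s_{j,B}=\langle g,z_B(\omega_j)\rangle$. Applying (1) separately to $g^*$ and $\xi$ gives
$$\sum_Bs_{j,B}^2\le48\kappa\rho_j\Big[G\Delta_{g^*}(y(\omega_{j-1}))+G\Delta_{g^*}(y(\omega_j))+2D|\xi|^2\Big].$$
Since $\Delta_{g^*}$ is affine and $G\ge2LD$, inequality (6) yields
$$\mathbb E_q\sum_Bs_{j,B}^2\le96\kappa\rho_j\big[G\Delta_{g^*}(x_t)+D|\xi|^2\big]\le96\kappa G\rho_jr_t.\tag{7}$$

*Step 2: the root score.* Define $\phi_j(s)=\tau_j(e^{s/\tau_j}-1)$. Since $\tau_{j-1}=2\tau_j$, the arithmetic–geometric mean inequality gives
$$\phi_{j-1}(s+s')\le\phi_j(s)+\phi_j(s').\tag{8}$$

Let $\delta(\omega)$ be the change in $\Psi(\omega)$ caused by the update, minus the sum of $Y$ along the path from the root to $\omega$. This quantity vanishes at leaves. At depth $j-1$, the definition of $\Psi$ gives
$$\phi_{j-1}(\delta(\omega))=\sum_{\omega'}q(\omega'|\omega)\,\phi_{j-1}\big(Y(\omega')+\delta(\omega')\big).$$
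Apply (8) at successive depths. Since $Y(\omega_j)\le\tau_j$ and $e^s\le1+s+s^2$ for $s\le1$, we obtain
$$\delta(\mathrm{root})\le\phi_0(\delta(\mathrm{root}))\le\sum_{j=1}^J\mathbb E_q\Big[Y(\omega_j)+\frac{Y(\omega_j)^2}{\tau_j}\Big].$$

We have $\mathrm{clip}_j(s)\le s+s^2/(4b_j)$ and $|\mathrm{clip}_j(s)|\le|s|$. Consequently,
$$\mathbb E_B\Big[Y(\omega_j)+\frac{Y(\omega_j)^2}{\tau_j}\Big]\le\sum_Bs_{j,B}+\frac5{4b_j}\sum_Bs_{j,B}^2.$$
The first sum equals $\langle g,y(\omega_{j-1})-y(\omega_j)\rangle$, whose $q$-average is zero. By (7), the second term has $q$-average at most $r_t/(2J)$. Hence $\mathbb E_B\,\delta(\mathrm{root})\le r_t/2$. The initial root score is nonpositive, so after $T$ updates
$$\mathbb E\,\Psi(\mathrm{root})\le R_T/2.\tag{9}$$

*Step 3: a leaf near the minimizers.* For each $j$, start $a^j$ at a point of $N_j$ nearest to $x_1^*$. Keep its value until the distance to $x_t^*$ would exceed $2\rho_j$, and then reset it to a nearest net point. This sequence changes at most $C_T/\rho_j$ times. The sequences together define a nonrandom leaf $\omega^*$.

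At every node on the path to this leaf,
$$\mathbb E_BY(\omega_j)=\sum_B\mathrm{clip}_j(s_{j,B})\ge\sum_Bs_{j,B}.$$
If no term exceeds $mb_j$, this holds term by term. Otherwise the clipped sum is at least $mb_j-(m-1)b_j=b_j$, while the right side is at most $24G\rho_j\le b_j$ by (5).

Summing over depths, the conditional expected increase in the score of $\omega^*$ is at least
$$\langle g,x_t-a_t^J\rangle\ge r_t-2G\rho_J.$$
Its expected final score is therefore at least $R_T-2GD$.

A node $\omega$ at depth $j-1$ and its child $\omega'$ satisfy $\Psi(\omega)\ge\Psi(\omega')+\tau_{j-1}\log w(\omega')$. Thus
$$\mathbb E\,\Psi(\mathrm{root})\ge R_T-2GD-(n+1)\log(6T)\sum_{j=1}^J\tau_{j-1}\Big(1+\frac{C_T}{\rho_j}\Big).$$
Substituting $\tau_{j-1}=480m^2\kappa GJ\rho_j$ and comparing with (9) completes the proof. ∎

### 4.3 Sets satisfying the chord condition

**Proposition 1.** The chord condition holds in each of the following cases.

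**(a)** $X$ is a polytope satisfying the edge condition.

**(b)** The coordinates are divided among $P\ge r+1$ agents with compact convex local sets $X_1,\dots,X_P$. The set $X$ is obtained from $X_1\times\dots\times X_P$ by imposing $r\ge0$ constraints. Each is either an affine equation $c_j(x)=0$ or an inequality $c_j(x)\le0$, where $c_j$ is convex with an $L_c$-Lipschitz gradient. Some $x^\circ\in X$ satisfies all the inequalities with margin $\gamma>0$. The blocks are the unions of the coordinates of $r+1$ agents. Here one can take $\kappa=2(P+1)(1+L_cD^2/\gamma)$.

**(c)** $X$ is the set of real positive semidefinite $k\times k$ matrices of trace one, with $k\ge2$ and the Frobenius norm. There is one block for each pair of rows, together with the corresponding columns. Here one can take $\kappa=4k$.

*Proof.* (a) Choose $p,p'\in Q$ above $x,y$ with $|p-p'|\le H|x-y|$. Let $v=v(x)$ and put
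$$z_B=\sum_{i:B(v,i)=B}(p_i-p_i')d_{v,i}.$$
These vectors sum to $x-y$, and $\sum_B|\langle g,z_B\rangle|\lesssim|g||x-y|$.

For a neighbor $w$ of $v$, inequality (2) gives $\langle g,w-v\rangle\ge-\Delta_g(v)\ge-(n+1)\Delta_g(x)$. Since $Q$ is bounded,
$$\begin{aligned}\sum_B|\langle g,z_B\rangle|&\le\sum_i(p_i+p_i')|\langle g,d_{v,i}\rangle|\\&=\langle g,x+y-2v\rangle+2\sum_i(p_i+p_i')(-\langle g,d_{v,i}\rangle)_+\\&\lesssim\Delta_g(x)+\Delta_g(y).\end{aligned}$$
Multiplying the two bounds proves (1).

(b) Put $\bar x=(x+y)/2$ and $w=(x-y)/2$. For $a\in\mathbb R^P$, let $a\circ w$ be obtained by multiplying agent $i$'s part of $w$ by $a_i$. Following the elementary-vector argument of [10], consider the cone
$$\big\{(a,\beta)\in\mathbb R_{\ge0}^{P+1}:\ \langle\nabla c_j(\bar x),a\circ w-\beta w\rangle=0,\quad1\le j\le r\big\}.$$
It contains the all-ones vector, and its extreme rays have at most $r+1$ nonzero entries. Write the all-ones vector as a sum of at most $P+1$ vectors on extreme rays, and group these by block. This splits $w$ into at most $P+1$ block vectors $z=a\circ w$. Each comes from a point $(a,\beta)$ of the cone with entries in $[0,1]$.

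Fix such a $z$ and let $|s|\le1$. The point $\bar x+sz$ satisfies the local constraints and the equations. For each inequality, smoothness and convexity give
$$c_j(\bar x+sz)\le c_j(\bar x+s\beta w)+\tfrac12L_cs^2|w|^2\le\tfrac12L_cs^2|w|^2.$$
The distance from $\bar x+sz$ to $x^\circ$ is at most $2D$. Moving toward $x^\circ$ therefore shows that
$$\mathrm{dist}(\bar x+sz,X)\le\Gamma s^2|w|^2,\qquad\Gamma=L_cD/\gamma.$$
Using both signs of $s$, we get
$$s|\langle g,z\rangle|\le\Delta_g(\bar x)+\Gamma|g||w|^2s^2\qquad(0\le s\le1).$$
For $g,w\ne0$, take $s=|\langle g,z\rangle|/\big(|g||w|(1+2\Gamma|w|)\big)$. The last term is then at most half the left side. Hence
$$\langle g,z\rangle^2\le2(1+\Gamma D)|g||w|\Delta_g(\bar x).$$
The vectors $2z$ satisfy (1) with the stated constant.

(c) Put $M=(x+y)/2$ and $W=(x-y)/2$, so that $-M\preceq W\preceq M$. In an eigenbasis of $M$ with eigenvalues $m_a$, we have $|W_{ab}|\le\sqrt{m_am_b}$. In that basis define $Z_{ab}=W_{ab}\sqrt{m_a}/(m_a+m_b)$, with $0/0=0$. Then
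$$W=M^{1/2}Z+Z^\top M^{1/2},\qquad|Z|^2=\frac12\sum_{a,b}\frac{W_{ab}^2}{m_a+m_b}\le\frac k4|W|.$$

Return to the standard basis $(e_i)$. Put $u_i=M^{1/2}Ze_i$ and $W_i=u_ie_i^\top+e_iu_i^\top$, so that $\sum_iW_i=W$.

For symmetric $g$, let $N=g-\lambda_{\min}(g)I$. This matrix is positive semidefinite, has operator norm at most $2|g|$, and satisfies $\langle N,M\rangle=\Delta_g(M)$. Cauchy–Schwarz gives
$$\sum_i\langle N,W_i\rangle^2\le8|g|\sum_iu_i^\top Nu_i\le8|g||Z|^2\Delta_g(M)\le2k|g||W|\Delta_g(M).$$

The traces of the $W_i$ sum to zero. The extreme-ray argument with one equation splits the all-ones vector into nonnegative vectors $a^B$, each supported on the two rows of $B$, with $\sum_ia_i^B\operatorname{tr}W_i=0$. Put $z_B=2\sum_ia_i^BW_i$. Then $\langle g,z_B\rangle=\langle N,z_B\rangle$, and
$$\sum_B\langle g,z_B\rangle^2\le8\sum_i\langle N,W_i\rangle^2\le16k|g||W|\Delta_g(M).$$
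This is (1) with $\kappa=4k$. ∎

## 5 Minimax regret

Throughout this section, $1\le C\le T$.

### 5.1 Bounds valid for every set

We use the following result of Baby and Wang [19]. On a fixed cube, consider losses that are uniformly strongly convex and have uniformly bounded gradients. There is a deterministic full-information algorithm, playing in the cube, whose regret against every sequence in the cube of path length $V$ is $\tilde O(1+T^{1/3}V^{2/3})$.

**Lemma 2.** For every $X$, $\mathcal B$ and $\mu\ge0$,
$$C\lesssim\mathcal R_\mu(T,C)\lesssim\sqrt{TC}.$$
If $\mu>0$, then also $\mathcal R_\mu(T,C)=\tilde O(T^{1/3}C^{2/3})$.

*Proof.* Fix two distinct points of $X$ at distance at most one. In each of the first $\lfloor C\rfloor$ steps, choose one of them independently at random as $x_t^*$. Keep it fixed afterward. The costs $\frac L2|x-x_t^*|^2$ give the lower bound.

For the upper bounds, multiply each observed entry by $m$ divided by the number of blocks containing it, and set the other entries to zero. This gives an unbiased gradient estimate $\hat g_t$ with $|\hat g_t|\le mG$. As in [3,9], projected descent with these estimates has regret at most
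$$\frac{D^2+2DC}{2\alpha}+\frac{\alpha m^2G^2T}{2}.$$
Optimizing $\alpha$ gives the bound $\sqrt{TC}$.

For $\mu>0$, we use a reduction in the style of [20]. Run the algorithm of [19] on a cube of diameter $D'$ containing $X$. When it proposes $y_t$, play $x_t=\Pi_X(y_t)$. Let $n_t$ be the unit vector along $y_t-x_t$, or zero if these points coincide. Supply the loss
$$\ell_t(y)=\langle\hat g_t+(mG+\mu D')n_t,y\rangle+\tfrac\mu2|y-y_t|^2.$$
For $u\in X$, we have $\langle n_t,y_t-u\rangle\ge|y_t-x_t|$ and $|y_t-u|^2\le|x_t-u|^2+2D'|y_t-x_t|$. Therefore
$$\ell_t(y_t)-\ell_t(u)\ge\langle\hat g_t,x_t-u\rangle-\tfrac\mu2|x_t-u|^2.$$
At $u=x_t^*$, the expectation of the right side is at least the expected regret at time $t$. ∎

The remaining lower bounds use the standard reduction to testing in batches [5,21]. The randomness will come from the multipliers of the costs, so all observations remain exact.

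The affinity of two laws is $\int\sqrt{dP_+\,dP_-}$. It does not decrease when a common map is applied to both laws.

**Lemma 3.** Let $x_+,x_-\in X$ have distance $\ell$, and let $a>0$. Suppose two random costs $f_+,f_-$ satisfy Assumption 1 and
$$f_\pm(x)-f_\pm(x_\pm)\ge\tfrac a2|x-x_\pm|^2\qquad(x\in X).$$
Suppose also that, at every point and for every block, their observation laws have affinity at least $1-\varepsilon$, where $0<\varepsilon\le1/4$. If $8\varepsilon\ell T\le C$, then
$$\mathcal R_\mu(T,C)\ge a\ell^2T/32.$$

*Proof.* Divide time into batches of length $N=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$, with the last possibly shorter. For each batch, draw an independent fair sign and use independent copies of the corresponding cost. Every realization has $C_T\le\ell T/N\le C$.

Condition on earlier batches and on the algorithm's random seed. Let $P_\pm$ be the laws of the observations in the current batch before time $t$. Integrating out the observations in reverse order shows that their affinity is at least $(1-\varepsilon)^N\ge3/4$. By Cauchy–Schwarz,
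$$\int\min(dP_+,dP_-)\ge\tfrac12(3/4)^2\ge\tfrac14.$$
Since $|x-x_+|^2+|x-x_-|^2\ge\ell^2/2$, the expected regret at time $t$ is at least $a\ell^2/32$. Summing over $t$ and bounding the average over cost sequences by the supremum proves the claim. ∎

Below, $\zeta$ has density $\cos^2(\pi s/2)$ on $[-1,1]$. The square root of this density is Lipschitz on $\mathbb R$ and compactly supported. A shift or relative rescaling of size $\eta$ therefore gives a law whose affinity with the original is $1-O(\eta^2)$. The same holds for shifts of a vector of independent copies.

### 5.2 Polytopes with arbitrary blocks

**Theorem 3.** Let $X$ be a polytope, and let $\mu>0$.

1. If the edge condition holds, then
$$\mathcal R_\mu(T,C)\asymp C,\qquad C\lesssim\mathcal R_0(T,C)\lesssim C\log^3T.$$
2. If it fails, then
$$T^{1/3}C^{2/3}\lesssim\mathcal R_\mu(T,C)=\tilde O(T^{1/3}C^{2/3}),\qquad\mathcal R_0(T,C)\asymp\sqrt{TC}.$$

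*Proof.* Theorems 1 and 2, Proposition 1(a) and Lemma 2 give everything except the lower bounds in item 2.

Choose an edge whose unit direction $d$ is supported in no block. Consider the vectors $\nu$ for which the entire edge maximizes $\langle\nu,\cdot\rangle$ over $X$. They form a cone with nonempty interior in $d^\perp$. Choose an $(n-1)$-dimensional cube in this cone whose points have norm at most $G/2$. Draw $\nu$ from this cube, using scaled independent copies of $\zeta$ as coordinates.

Take $x_\pm$ on the edge with $x_+-x_-=\ell d$. For $0<a\le L$, define
$$f_\pm(x)=\tfrac a2|x-x_\pm|^2-\langle\nu,x\rangle.$$
These costs are $a$-strongly convex and satisfy the growth condition of Lemma 3. Their gradients on $X$ have norm at most $LD+G/2\le G$.

Given a block $B$, choose $i\notin B$ with $d_i\ne0$. The vector
$$d^B=d-e_i/d_i$$
belongs to $d^\perp$ and agrees with $d$ on $B$. On this block, replacing $f_-$ by $f_+$ thus has the same effect as replacing $\nu$ by $\nu+a\ell d^B$. The affinity condition of Lemma 3 follows, with $\varepsilon=c_1a^2\ell^2$ for a constant $c_1$.

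For strongly convex costs, take $a=\mu$ and $\ell=c(C/T)^{1/3}$. For convex costs, take $\ell$ to be the length of the edge and $a=c\sqrt{C/T}$. In both cases, a sufficiently small constant $c>0$ makes the construction valid and gives $\varepsilon\le1/4$ and $8\varepsilon\ell T\le C$. Lemma 3 yields the two bounds. ∎

### 5.3 Convex sets with disjoint blocks

A curved set may have no edges. For disjoint blocks, their role is played by a curve of finite length on the boundary. Its construction is related to mean-length estimates for shadow boundaries [22].

**Theorem 4.** Suppose the blocks are disjoint and $X$ is any compact convex set of positive diameter.

1. If $X$ is the Cartesian product of its projections onto the blocks, then $\mathcal R_\mu(T,C)\asymp C$ for $\mu>0$, and $C\lesssim\mathcal R_0(T,C)\lesssim C\log^3T$.
2. Otherwise there is $\chi\ge1$, depending only on $X$ and $\mathcal B$, such that
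$$\mathcal R_\mu(T,C)\gtrsim T^{1/3}C^{2/3}\qquad\text{whenever }0\le\mu\le L/\chi.$$
For $\mu>0$, this is tight up to logarithms.

*Proof.* In item 1, the convex case follows from Theorem 2 and Proposition 1(b) with $r=0$. For $\mu>0$, the map $x\mapsto\Pi_X(x-\nabla f_t(x)/L)$ fixes $x_t^*$ and contracts distances by the factor $1-\mu/L$. On a product set, each block of this map needs only the same block of the gradient. Updating one uniformly chosen block therefore contracts the mean squared distance to $x_t^*$. Summing as in (4) gives regret $O(D+C_T)$. Lemma 2 supplies the lower bounds.

We prove item 2 in three steps.

*Step 1: a curve of maximizers.* Some block $B$ has the property that $X$ is not the product of its projections onto $B$ and its complement. Otherwise, replacing blocks one at a time would show that $X$ is a product.

Let $h(\nu)=\max_{x\in X}\langle\nu,x\rangle$. Split each vector as $\nu=\nu'+\nu''$, with $\nu'$ supported in $B$ and $\nu''$ in its complement. Put $\nu(s)=s\nu'+\nu''$.

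By separation, some $\nu$ satisfies $h(\nu)<h(\nu')+h(\nu'')$. The convex function $s\mapsto h(\nu(s))$ has value $h(\nu'')$ at zero and asymptotic slope $h(\nu')$, so it is not affine. By continuity, there are $0<s_0<s_1$ and an open ball $U$ such that this function is not affine on $[s_0,s_1]$ for any $\nu\in U$.

For $s>0$, the linear map $\nu\mapsto\nu(s)$ is invertible. Thus, for almost every $\nu\in U$, $h$ is differentiable at $\nu(s)$ for all dyadic subdivision points $s$ of $[s_0,s_1]$. At these points, $x(s)=\nabla h(\nu(s))$ is the unique maximizer of $\langle\nu(s),\cdot\rangle$.

We claim that the variation of $x(s)$ over a dyadic partition, integrated over $\nu\in U$, is bounded independently of the partition. Replace $h$ by a convex mollification $h_\eta$. Its Hessian is positive semidefinite, so the integrated variation is at most
$$\int_{s_0}^{s_1}\int_U|\nu'|\operatorname{tr}\nabla^2h_\eta(\nu(s))\,d\nu\,ds.$$
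After a change of variables, this is at most a constant times the integral of $\operatorname{tr}\nabla^2h_\eta$ over a fixed ball. The divergence theorem bounds that integral independently of $\eta$, because $|\nabla h_\eta|\le\max_{x\in X}|x|$. Since $\nabla h_\eta\to\nabla h$ almost everywhere, Fatou's lemma proves the claim.

By monotone convergence, we may fix $\nu\in U$ for which $x(s)$ has finite variation on the dyadic points. Its one-sided limits then exist at every $s$ and maximize $\langle\nu(s),\cdot\rangle$. Join unequal limits by segments. This gives a curve of finite length consisting of pairs $(s,x)$ in which $x$ maximizes $\langle\nu(s),\cdot\rangle$.

The quantity $\langle\nu',x\rangle$ is strictly larger at the end of this curve than at its start. Indeed, these two values are the endpoint slopes of a convex function that is not affine.

*Step 2: two nearby costs.* For small $\rho>0$, divide the curve into $O(1/\rho)$ arcs of length at most $\rho$. The endpoints $(s_\pm,x_\pm)$ of one arc satisfy
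$$|s_+-s_-|\le\rho,\qquad|x_+-x_-|\le\rho,\qquad\langle\nu',x_+-x_-\rangle\ge c_2\rho,\tag{10}$$
where $c_2>0$ is independent of $\rho$. In particular, $\ell=|x_+-x_-|\asymp\rho$.

Put $w=(x_+-x_-)/\ell$ and $e=\nu'/|\nu'|$. The matrix
$$I-ww^\top+\frac{ee^\top}{\langle e,w\rangle}$$
is positive definite and maps $w$ to $e$. By (10), $\langle e,w\rangle$ is bounded away from zero. Its condition number is therefore at most some $\chi$ independent of $\rho$. Let $M$ be its multiple with largest eigenvalue $L$. Then $M(x_+-x_-)=b\nu'$, with $|b|\lesssim\rho$.

Define
$$f_\pm(x)=\tfrac12(x-x_\pm)^\top M(x-x_\pm)-\lambda\langle\nu(s_\pm),x\rangle,\qquad\lambda=\lambda_0(2+\zeta).$$
Choose the constant $\lambda_0>0$ so that $\lambda|\nu(s)|\le G/2$ on $[s_0,s_1]$. These costs satisfy Assumption 1 whenever $\mu\le L/\chi$. They satisfy the growth condition of Lemma 3 with $a=L/\chi$.

*Step 3: the observations.* Their gradients are
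$$\begin{aligned}\nabla f_-(x)&=M(x-x_-)-\lambda s_-\nu'-\lambda\nu'',\\\nabla f_+(x)&=M(x-x_-)-(\lambda s_++b)\nu'-\lambda\nu''.\end{aligned}$$
On every block other than $B$, the two observation laws coincide. On $B$, they are images of $\lambda s_-$ and $\lambda s_++b$ under a common map. These variables differ by a shift and a relative rescaling of size $O(\rho)$.

The affinity condition therefore holds with $\varepsilon=c_3\rho^2$. Lemma 3 with $\rho=c(C/T)^{1/3}$, for small $c>0$, gives regret of order at least $T\rho^2$. Tightness for $\mu>0$ follows from Lemma 2. ∎

**Remark 3.** The assumption $\nabla f_t(x_t^*)=0$ in [9, Theorem 4] can thus be removed for all condition numbers exactly when the feasible set is a product. On other sets, no choice of algorithm using that feedback can recover the bound.

## 6 Examples

Suppose the algorithm may read any $k$ partial derivatives per step. Let $k(X)$ be the least $k\ge1$ for which $\mathcal R_0(T,C)=\tilde O(C)$.

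**Boxes and smooth bodies.** By Theorem 4, $k(X)=1$ exactly when $X$ is a product of intervals. Suppose instead that $n\ge2$ and $X$ is defined by one strictly feasible convex inequality with Lipschitz gradient. Its boundary is differentiable, so it is not a box. Proposition 1(b) then gives $k(X)=2$. This includes every ellipsoid, in every dimension $n\ge2$.

**Polytopes.** By Theorem 3, $k(X)$ is the largest number of coordinates in which two adjacent vertices differ. It equals two for the probability simplex. It equals $2N$ for the $N\times N$ doubly stochastic matrices, $N\ge2$, since adjacent permutation matrices differ by a single cycle.

**Communication graphs.** If the blocks are pairs of coordinates and $X$ is the probability simplex, the linear rate requires every pair to be available. Removing a single pair changes the rate, even if the remaining graph is connected.

**Coupled agents.** With $r$ couplings as in Proposition 1(b), the gradients of $r+1$ agents suffice. For $r\ge1$, this number is sharp. The polytope $\{x\in[0,1]^P:x_{(1)}=\dots=x_{(r+1)}\}$ has $r$ coupling equations and an edge direction with $r+1$ nonzero entries.

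## 7 Summary

Block feedback matches the full-gradient tracking rate when the changing multipliers can be cancelled within the observed blocks. We have given exact criteria for all polytopes with overlapping blocks and for all compact convex sets with disjoint blocks. The chord condition extends the positive results to smooth couplings and semidefinite constraints.

Three limitations remain. We have not shown that the chord condition is necessary for curved sets with overlapping blocks. Algorithm 2 establishes achievable regret but is not computationally efficient. Finally, the rates are sharp in $T$ and $C$ as stated, but we have not optimized their dependence on the dimension and the number of blocks.
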